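# The exact asymptotic cost of relative errors in approximate proximal point methods for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

An approximate proximal point method accepts a trial solution of its subproblem when the trial passes an inexactness criterion. We consider every scale-invariant criterion that is formed from the three quantities used by He, Yang and Yuan and that makes their optimal step length positive. To such a criterion we attach two numbers: the shortest step length $a$ that it admits, and a number $\kappa\geqslant1$ measuring the widest angle that it admits. We prove that, for $a>0$, the smallest residual that a deterministic method can guarantee within $N$ subproblems, multiplied by $N$, tends to $\kappa R/a$. Here $R$ bounds the initial distance to a solution, the method sees only the accepted points and their operator values, and the dimension and Lipschitz constant are unrestricted. This identifies all criteria in the class that permit the rate $O(1/N)$, and all that cannot be relaxed without loss.

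*Keywords:* Monotone variational inequality; Inexact proximal point algorithm; Relative error; Minimax complexity

## 1. Introduction

Consider a nonempty closed convex set $C\subset\mathbb R^n$ and a continuous monotone map $F:\mathbb R^n\to\mathbb R^n$. We seek $x^*\in C$ with

$$\mathrm{VI}(C,F)\qquad (u-x^*)^TF(x^*)\geqslant0,\quad\forall u\in C,\tag{1.1}$$

and assume that the solution set $C^*$ is nonempty.

Given a center $x$ and $\lambda>0$, the proximal point algorithm [14] replaces $F$ in (1.1) by $y\mapsto y-x+\lambda F(y)$. For a trial solution $y\in C$ of this subproblem, put

$$\tilde y=P_C[x-\lambda F(y)],\qquad \Delta=2(y-\tilde y)^T\bigl(y-x+\lambda F(y)\bigr)-\|y-\tilde y\|^2,\tag{1.2}$$

where $P_C$ is the Euclidean projection. With $0\leqslant\nu<1$, Solodov and Svaiter [15] accept $y$ if

$$\Delta\leqslant\nu\|x-y\|^2.\tag{1.3}$$

He, Yang and Yuan [6] use the weaker criterion

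$$\Delta\leqslant\nu\bigl(\|x-y\|^2+\|x-\tilde y\|^2\bigr)\tag{1.4}$$

and optimize the step along $\tilde y-x$; see [16] for a related scheme for inclusions. They name two main problems of the subject: acceleration, and the design of tight inexactness criteria. We determine how the two are related.

With exact subproblems, the optimal residual after $N$ of them is $R/(\lambda N)$ when the initial distance to $C^*$ is at most $R$ [8,10,13]. The classical algorithm attains only the order $N^{-1/2}$ [5], and this order persists under (1.3) [11]. Applying a relative error test to regularized subproblems gives the order $1/N$ up to a logarithm [1]. Inexact anchored methods reach $O(1/N)$ under weighted summability of the errors [17], or under a different test that measures the error against the distance to an extrapolated point [7]. Optimized relative-error methods for convex minimization appear in [2]. These results do not determine the best performance possible under (1.3) or (1.4).

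We determine it asymptotically for every scale-invariant criterion in $\Delta$, $\|x-y\|^2$ and $\|x-\tilde y\|^2$ that enforces a positive step length. For (1.3) and (1.4), the optimal residuals are asymptotic to

$$\sqrt{\frac{1+\sqrt\nu}{1-\sqrt\nu}}\;\frac R{\lambda N}\qquad\text{and}\qquad\frac1{1-\sqrt{2\nu-\nu^2}}\;\frac R{\lambda N},\tag{1.5}$$

respectively. Optimality refers to the model of Section 2. Methods are deterministic, see only accepted answers, and are judged by their smallest residual. We count subproblems, and impose no bound on the dimension or on the Lipschitz constant of $F$.

## 2. Preliminaries and motivation

For $x\in\mathbb R^n$ and $y\in C$, define

$$d=x-y,\qquad v=(x-\tilde y)/\lambda,\qquad\varepsilon=\bigl(v-F(y)\bigr)^T(\tilde y-y).$$

We call $\|v\|$ the *residual*. If $C=\mathbb R^n$, then $v=F(y)$ and $\varepsilon=0$. The following two lemmas are known [3,6,15], and we include their short proofs.

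**Lemma 2.1.** *We have $\varepsilon\geqslant0$ and*

$$\bigl(v-F(y)\bigr)^T(u-y)\leqslant\varepsilon,\quad\forall u\in C,\tag{2.1}$$

$$\Delta=\|d\|^2+\lambda^2\|v\|^2-2\lambda(v^Td-\varepsilon).\tag{2.2}$$

**Proof.** The projection inequality gives $(v-F(y))^T(u-\tilde y)\leqslant0$, which is (2.1). Taking $u=y$ gives $\varepsilon\geqslant0$. Since $y-x+\lambda F(y)=y-\tilde y+\lambda(F(y)-v)$, we have $\Delta=\|y-\tilde y\|^2+2\lambda\varepsilon$. Now substitute $y-\tilde y=\lambda v-d$. □

Call a triple $(y,v,\varepsilon)$ *admissible* if $y\in C$ and (2.1) holds. For $x^*\in C^*$, the triple $(x^*,0,0)$ is admissible.

**Lemma 2.2.** *For admissible triples $(y^i,v^i,\varepsilon_i)$ and weights $\pi_i\geqslant0$ with sum one,*

$$\sum_i\pi_i\bigl((v^i)^Ty^i+\varepsilon_i\bigr)\geqslant\Bigl(\sum_i\pi_iv^i\Bigr)^T\Bigl(\sum_i\pi_iy^i\Bigr).$$

**Proof.** Monotonicity and (2.1) give

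$$(v^i-v^j)^T(y^i-y^j)\geqslant-\varepsilon_i-\varepsilon_j.\tag{2.3}$$

Multiply by $\pi_i\pi_j/2$ and sum over $i,j$. □

When $v\ne0$, put

$$\alpha=\frac{v^Td-\varepsilon}{\|v\|^2},\qquad\rho=\frac{\|d\|}{\|v\|}.$$

Then $\alpha\leqslant\rho$, and $\alpha/\lambda$ is the optimal step length of [6, (3.15)]. By (2.2),

$$\bigl(\Delta,\ \|x-y\|^2,\ \|x-\tilde y\|^2\bigr)=\|v\|^2\bigl(\rho^2+\lambda^2-2\lambda\alpha,\ \rho^2,\ \lambda^2\bigr).\tag{2.4}$$

A scale-invariant condition on these three quantities is therefore a condition on $(\alpha,\rho)$.

**Definition 2.1.** A *criterion* is any nonempty set $K\subset\{(\alpha,\rho):0<\alpha\leqslant\rho\}$. It *accepts* $y$ if $v\ne0$ and $(\alpha,\rho)\in K$. It also accepts $y$ if $y=\tilde y=x$, in which case (1.1) is solved and the method stops. Its constants are

$$a=\inf_K\alpha\in[0,\infty),\qquad\kappa=\sup_K\frac\rho\alpha\in[1,\infty].$$

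For $C=\mathbb R^n$, the ratio $\alpha/\rho$ is the cosine of the angle between $x-y$ and $F(y)$.

A *method with $N$ calls* knows $C$, a starting point $x^0$, and criteria $K_1,\dots,K_N$. At call $k$ it chooses a center $x^k\in\mathbb R^n$. It then receives some $y^k$ accepted by $K_k$, together with $F(y^k)$. The center may be any deterministic function of the earlier answers. Define

$$E(K_1,\dots,K_N)=\inf_{\text{methods}}\ \sup\ \min_{1\leqslant k\leqslant N}\|v^k\|.$$

The supremum runs over all $n,C,F,x^0$ with $\operatorname{dist}(x^0,C^*)\leqslant1$, and over all sequences of accepted answers. By scaling, the value for initial distance $R$ is $R$ times as large. We write $E_N(K)$ when all the criteria equal $K$.

With relaxation factor one, the method of [6] is $x^1=x^0$, $x^{k+1}=P_C[x^k-\alpha_kv^k]$. By (2.3), $(v^k)^T(x^k-x^*)\geqslant\alpha_k\|v^k\|^2$. Hence each step reduces $\|x^k-x^*\|^2$ by at least $\alpha_k^2\|v^k\|^2$, and for $a>0$ this method gives

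$$E_N(K)\leqslant\frac1{a\sqrt N}.\tag{2.5}$$

We ask how much better an arbitrary method can do under the same criterion.

## 3. Main results

**Theorem 3.1.** *Let $K$ be any criterion. If $a=0$, then $E_N(K)=\infty$ for every $N$. If $a>0$, then*

$$\frac1{aN}\leqslant E_N(K)\leqslant\frac1a\min\Bigl\{\frac1{\sqrt N},\frac{20\kappa}N\Bigr\}\tag{3.1}$$

*and, whether or not $\kappa$ is finite,*

$$\lim_{N\to\infty}N\,E_N(K)=\frac\kappa a.\tag{3.2}$$

**Corollary 3.1.** *We have $E_N(K)=O(1/N)$ if and only if $a>0$ and $\kappa<\infty$. In that case $K$ is contained in the criterion*

$$\Delta\leqslant\|x-y\|^2+\|x-\tilde y\|^2-2\max\Bigl\{\frac a\lambda\|x-\tilde y\|^2,\ \frac1\kappa\|x-y\|\,\|x-\tilde y\|\Bigr\},\tag{3.3}$$

*which has the same limit (3.2). Every criterion strictly larger than (3.3) has a strictly larger limit.*

**Proof.** The first assertion follows from Theorem 3.1. By (2.4), condition (3.3) describes the set $\{\max(a,\rho/\kappa)\leqslant\alpha\leqslant\rho\}$. This set contains $K$ and has the same constants. Adding any pair to it decreases $a$ or increases $\kappa$. □

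We prove the upper bounds of Theorem 3.1 here and the lower bounds in Section 4.

**Algorithm.** Choose $H_1>0$ and set $z^1=x^0$, $g^1=0$. For $k=1,2,\dots$:

*Step 1.* Obtain an approximate solution $y^k$ of the subproblem with center

$$x^k=z^k-2H_kg^k.$$

*Step 2.* Choose $\theta_k\in(0,1)$ and set

$$z^{k+1}=(1-\theta_k)z^k+\theta_ky^k,\qquad g^{k+1}=(1-\theta_k)g^k+\theta_kv^k,\qquad H_{k+1}=(1-\theta_k)H_k.$$

Centers may lie outside $C$, but $F$ is evaluated only in $C$. The averages are of the kind used in the ergodic analysis of [11]; here they determine the next center. Weights that grow towards the end of a run occur in dual anchoring [18] and in recursive regularization [4]. The robustness of dual anchoring to errors is studied in [9].

Let $R>0$ satisfy $\|x^0-x^*\|\leqslant R$ for some $x^*\in C^*$. Write $t_k=\|v^k\|$, $\gamma_k=\|g^k\|$ and $\Gamma=R/H_1$. Define $s_1=0$ and

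$$s_{k+1}=(1-\theta_k)s_k+\theta_k\bigl((v^k)^Ty^k+\varepsilon_k\bigr),\qquad\phi_k=\gamma_k^2+\frac{s_k-(g^k)^Tz^k}{H_k}.$$

**Proposition 3.1.** *For any choice of the $\theta_k$, we have $\phi_1=0$ and*

$$\phi_k\geqslant\gamma_k^2-\Gamma\gamma_k\geqslant-\Gamma^2/4.\tag{3.4}$$

*If $v^k\ne0$, then*

$$\phi_{k+1}\leqslant\phi_k+\Bigl(\frac1{H_{k+1}}-\frac1{H_k}\Bigr)D_k,\tag{3.5}$$

*where*

$$D_k=-(\alpha_k-\theta_k\rho_k)t_k^2+\rho_k\gamma_kt_k+(H_k-H_{k+1})(t_k+\gamma_k)^2.$$

**Proof.** The weight of $x^0$ in $z^k$ is $H_k/H_1$. Give this weight to $(x^*,0,0)$, and give the earlier answers their weights in $z^k$. Lemma 2.2 yields

$$s_k\geqslant(g^k)^T\Bigl(z^k+\frac{H_k}{H_1}(x^*-x^0)\Bigr),$$

which implies (3.4).

Now drop the index $k$ and mark the index $k+1$ by a plus sign. Expanding the averages gives

$$s_+-g_+^Tz_+=(1-\theta)(s-g^Tz)+\theta\varepsilon+\theta(1-\theta)(v-g)^T(y-z).$$

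Substitute $y-z=-d-2Hg$, divide by $H_+=(1-\theta)H$, and add

$$\|g_+\|^2=\|g\|^2+2\theta g^T(v-g)+\theta^2\|v-g\|^2.$$

The terms in $g^T(v-g)$ cancel, leaving

$$\phi_+-\phi=\frac\theta{H_+}\Bigl[-\alpha t^2+\theta v^Td+(1-\theta)g^Td+\theta H_+\|v-g\|^2\Bigr].$$

Since $\|d\|=\rho t$ and $\theta H_+\leqslant H-H_+$, the bracket is at most $D_k$. Finally, $\theta/H_+=1/H_+-1/H$. □

Our first choice of weights uses only observed quantities. Its guarantee involves the sum of the step lengths, whereas the argument for (2.5) gives only the square root of the sum of their squares.

**Theorem 3.2.** *Given $A>0$, take*

$$H_1=\frac A5,\qquad\theta_k=\frac{\alpha_k}{3(H_k+\rho_k)}.$$

*Suppose that $\alpha_k>0$ and $\rho_k\leqslant\kappa\alpha_k$ for $k\leqslant N$, with $\kappa<\infty$, and that $\sum_{k\leqslant N}\alpha_k\geqslant A$. Then*

$$\min_{k\leqslant N}\|v^k\|\leqslant\frac{20\kappa R}A.$$

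**Proof.** Suppose that $t_k>4\kappa\Gamma$ for all $k\leqslant N$. If $\phi_k\leqslant0$, then (3.4) gives $\gamma_k\leqslant\Gamma<t_k/(4\kappa)$. Consequently

$$D_k\leqslant\Bigl(-1+\frac14+\frac{25}{48}\Bigr)\alpha_kt_k^2\leqslant-\frac15\alpha_kt_k^2,$$

and (3.5) gives

$$\phi_{k+1}\leqslant-\frac{\alpha_k^2t_k^2}{15H_k(H_k+\rho_k)}.$$

By induction this holds for every $k\leqslant N$. On the other hand, $\phi_{k+1}\geqslant-\Gamma^2/4>-t_k^2/(64\kappa^2)$. Therefore

$$\frac{\rho_k^2}{H_k(H_k+\rho_k)}<\frac{15}{64}<\frac4{15},$$

so $\rho_k<2H_k/3$. It follows that $H_k-H_{k+1}=\theta_kH_k>\alpha_k/5$. Summing gives $H_{N+1}<0$, a contradiction. □

To obtain the exact constant, we reduce $H_k$ by almost $a$ per call, and slow down during a final phase whose length does not depend on $N$.

**Theorem 3.3.** *Let $K$ have $a>0$ and $\kappa<\infty$. Let $0<\eta<1/6$, $M=\lceil8\kappa^2/\eta^4\rceil$ and $N>M$. Choose the weights so that*

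$$H_{N+1}=\eta a\kappa^2,\qquad H_k-H_{k+1}=\begin{cases}(1-2\eta)a,&k\leqslant N-M,\\ \eta^2a,&k>N-M.\end{cases}$$

*If all answers are accepted by $K$, then*

$$\min_{k\leqslant N}\|v^k\|\leqslant\frac{\kappa R}{(1-6\eta)\,a\,(N-M)}.$$

**Proof.** Put $\tau=\kappa\Gamma/(1-4\eta)$. Since $H_1\geqslant(1-2\eta)a(N-M)$, it suffices to show that some $t_k$ is below $\tau$. Suppose that $t_k\geqslant\tau$ for all $k\leqslant N$.

Write $H_*=H_{N-M+1}$, so that $H_*\geqslant8a\kappa^2/\eta^2$. In the first phase $\theta_k\leqslant a/H_*$, and in the second $\theta_k\leqslant\eta/\kappa^2$. Thus $\theta_k\kappa\leqslant\eta$ throughout. We prove by induction that

$$\phi_k\leqslant\frac{\eta\tau^2}{2\kappa^2}.\tag{3.6}$$

This holds for $k=1$. Assume it up to the index $k$. At $\gamma=(1-3\eta)\tau/\kappa>\Gamma$, the function $\gamma^2-\Gamma\gamma$ equals $(1-3\eta)\eta\tau^2/\kappa^2$, which exceeds the right-hand side of (3.6). Hence (3.4) gives $\kappa\gamma_k\leqslant(1-3\eta)\tau$, and

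$$D_k\leqslant-\alpha_kt_k\bigl[(1-\eta)t_k-(1-3\eta)\tau\bigr]+(H_k-H_{k+1})(t_k+\tau)^2.$$

The square bracket is at least $2\eta t_k>0$, so we may replace $\alpha_k$ by $a$. We obtain

$$D_k\leqslant a(-\eta t_k^2+4\tau t_k)\leqslant4a\tau^2/\eta\qquad(k\leqslant N-M),\tag{3.7}$$

$$D_k\leqslant-(2\eta-4\eta^2)at_k^2\leqslant-\eta a\tau^2\qquad(k>N-M).\tag{3.8}$$

The same estimates hold at all earlier indices. Summing (3.5) gives

$$\phi_{k+1}\leqslant\frac{4a\tau^2}{\eta H_*}\leqslant\frac{\eta\tau^2}{2\kappa^2},$$

which completes the induction.

Finally, sum (3.5) over the last $M$ calls and use (3.6) and (3.8):

$$\phi_{N+1}\leqslant\frac{\eta\tau^2}{2\kappa^2}-\eta a\tau^2\Bigl(\frac1{H_{N+1}}-\frac1{H_*}\Bigr)\leqslant\frac{\tau^2}{\kappa^2}\Bigl(\frac\eta2-1+\frac{\eta^3}8\Bigr)<-\frac{\Gamma^2}4.$$

This contradicts (3.4). □

## 4. Lower bounds

We choose new orthogonal directions in response to the centers, as in [12]. The triangular matrix below is a resolvent form of the shift used for exact subproblems in [13]. The additional task is to spend the permitted error on enlarging the residual while revealing the solution no faster than exact answers would.

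Given $\beta_1,\dots,\beta_N>0$, put $b_j=\sqrt{\beta_j}$ and $W=1/\|b\|$. Let $B$ be the upper triangular matrix with $B_{jj}=\beta_j$ and $B_{ij}=2b_ib_j$ for $i<j$. Then

$$w^TBw=(b^Tw)^2.\tag{4.1}$$

We embed $\mathbb R^k$ in $\mathbb R^N$ by appending zeros, so that $B$ maps $\mathbb R^k$ into itself.

**Definition 4.1.** Criteria $K_1,\dots,K_N$ *resist at level* $\tau>0$ if, for some choice of the $\beta_j$, the following holds. For every $k\leqslant N$, every $p\in\mathbb R^k$ with $p_k=0$ and every $q\in\mathbb R^{k-1}$, there are $w\in\mathbb R^k$, $w'\in\mathbb R^{k-1}$, $t\geqslant\tau$ and $(\alpha,\rho)\in K_k$ such that the vectors $\hat v=(w,w')$ and $\hat d=(p+Bw,q)$ satisfy

$$b^Tw=W,\qquad\|\hat v\|\leqslant t,\qquad\hat v^T\hat d=\alpha t^2,\qquad\|\hat d\|\leqslant\rho t.\tag{4.2}$$

For $\xi>0$, define the shifted criterion

$$K^\xi=\Bigl\{\bigl(\alpha+\xi,\sqrt{\rho^2+2\xi\alpha+\xi^2}\bigr):(\alpha,\rho)\in K\Bigr\}.$$

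**Lemma 4.1.** *If $K_1^\xi,\dots,K_N^\xi$ resist at level $\tau$ for some $\xi>0$, then $E(K_1,\dots,K_N)\geqslant\tau$. Problems with $C=\mathbb R^{4N}$ and $F$ Lipschitz continuous suffice.*

**Proof.** Fix a method and take $x^0=0$. When it chooses $x^k$, select orthonormal vectors $e_k,e_k',e_k''$ orthogonal to $x^1,\dots,x^k$ and to all vectors selected earlier. Put $p_j=e_j^Tx^k$ for $j\leqslant k$ and $q_j=(e_j')^Tx^k$ for $j<k$. Take $w=w^k,w',t,\alpha,\rho$ from (4.2), and define

$$v^k=\sum_{j\leqslant k}w_je_j+\sum_{j<k}w_j'e_j'+\sqrt{t^2-\|\hat v\|^2}\,e_k',$$

$$f^k=\sum_{j\leqslant k}(p+Bw)_je_j+\sum_{j<k}q_je_j'+\sqrt{\rho^2t^2-\|\hat d\|^2}\,e_k''.$$

Put $u^k=x^k-f^k$, and answer with the point $y^k=u^k+\xi v^k$ and the value $v^k$. We have $\|v^k\|=t\geqslant\tau$, $(v^k)^Tf^k=\alpha t^2$ and $\|f^k\|=\rho t$. Since $x^k-y^k=f^k-\xi v^k$ and $(\alpha,\rho)\in K_k^\xi$, the answer is accepted by $K_k$.

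It remains to find $F$. Each $u^k$ is orthogonal to all the $e_j'$, and its coordinates along $e_1,\dots,e_N$ are $-Bw^k$. Hence $(v^i)^Tu^k=-(w^i)^TBw^k$. Put $x^*=-W\sum_jb_je_j$, a unit vector. By (4.1) and (4.2),

$$(v^i-v^k)^T(u^i-u^k)=0,\qquad(v^k)^T(u^k-x^*)=0.$$

With $y^0=x^*$ and $v^0=0$, it follows that

$$(v^i-v^k)^T(y^i-y^k)=\xi\|v^i-v^k\|^2,\qquad0\leqslant i,k\leqslant N.\tag{4.3}$$

Thus $y^k\mapsto y^k-2\xi v^k$ is well defined and nonexpansive. By Kirszbraun's theorem, a nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension $G$ to the whole space. The map $F=(I-G)/(2\xi)$ is monotone and Lipschitz, with $F(y^k)=v^k$ and $F(x^*)=0$. The method is deterministic, so the constructed sequence is one of its runs on $F$. □

**Theorem 4.1.** *Let $(\beta,\rho_1)$ and $(\alpha,\rho)$ belong to a criterion $K$, with $\beta\leqslant\alpha$. Then $E_N(K)\geqslant1/(\beta N)$, and for every $\eta\in(0,1)$,*

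$$E_N(K)\geqslant\frac{(1-\eta)^3\,\bar\kappa}{\beta N},\qquad\bar\kappa=\min\Bigl\{\frac\rho\alpha,\ \eta\sqrt{\frac{\beta N}{2\alpha}}\Bigr\}.\tag{4.4}$$

**Proof.** We show that any criterion containing two such pairs resists at the stated levels. Applying this to $K^\xi$, using Lemma 4.1 and letting $\xi\to0$ then proves the theorem.

Take every $\beta_j$ equal to $\beta$. The condition $b^Tw=W$ becomes $\mathbf 1^Tw=S$, where $S=1/(\beta\sqrt N)$. Given $p$ and $q$, let $w^0\in\mathbb R^k$ solve

$$p+Bw^0=\beta w^0,\qquad\mathbf 1^Tw^0=S.$$

A solution exists because $p_k=0$ and the remaining equations prescribe the $k$ tail sums of $w^0$. Put $\hat v^0=(w^0,q/\beta)$. The corresponding $\hat d$ is $\beta\hat v^0$, so (4.2) holds for the pair $(\beta,\rho_1)$ with $t=\|\hat v^0\|$. Moreover,

$$\|\hat v^0\|\geqslant S/\sqrt N=1/(\beta N).\tag{4.5}$$

This proves the first bound.

For the second, put $\tau=(1-\eta)^3\bar\kappa S/\sqrt N$. If $\|\hat v^0\|\geqslant\tau$, use the choice just made. Otherwise we use the pair $(\alpha,\rho)$ with $t=\tau/(1-\eta)$. Define

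$$m=\frac{\alpha^2\bar\kappa^2}{2\eta^2\beta^2N},\qquad\chi_i=\min\Bigl\{1,\frac{i-1}m,\frac{k+1-i}m\Bigr\}\quad(1\leqslant i\leqslant k+1).$$

Let $\chi=(\chi_1,\dots,\chi_k)$ and $h_i=\chi_i-\chi_{i+1}$ for $i\leqslant k$. Since $\chi_1=\chi_{k+1}=0$, we have $\mathbf 1^Th=0$ and $Bh=\beta(2\chi-h)$. Also $|h_i|\leqslant1/m$, $\sum_i|h_i|\leqslant2$ and $\sum_{j\geqslant1}(1-j/m)_+^2\leqslant m/3$. Therefore

$$\|h\|^2\leqslant2/m,\qquad\|\mathbf 1-\chi\|^2\leqslant1+m.$$

The definition of $\bar\kappa$ gives $\bar\kappa^2/N\leqslant\alpha\bar\kappa^2/(\beta N)\leqslant\eta^2/2$. Hence

$$\frac{\tau^2(1+m)}{S^2}\leqslant\frac{\bar\kappa^2}N+\frac1{2\eta^2}\Bigl(\frac{\alpha\bar\kappa^2}{\beta N}\Bigr)^2\leqslant\eta^2.$$

As $\|w^0\|<\tau$, this implies

$$\chi^Tw^0=S-(\mathbf 1-\chi)^Tw^0\geqslant(1-\eta)S.\tag{4.6}$$

Put $X=\beta\|\hat v^0\|^2$ and $Y=\alpha t^2$, so that $X\leqslant Y$. Choose

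$$\mu=\frac{Y-X}{2\beta\chi^Tw^0},\qquad w=w^0+\mu h,\qquad w'=q/\beta.$$

Then $\mathbf 1^Tw=S$. Extending $h$ and $\chi$ by zeros, we have

$$\hat v=\hat v^0+\mu h,\qquad\hat d=\beta(\hat v^0+2\mu\chi-\mu h).$$

We check the other three conditions in (4.2). Since $h^TBh=0$,

$$\hat v^T\hat d=X+2\beta\mu\chi^Tw^0=\alpha t^2.$$

By (4.6),

$$\mu\|h\|\leqslant\frac{\alpha t^2}{2\beta(1-\eta)S}\sqrt{\frac2m}=\eta(1-\eta)t\leqslant\eta t,$$

and so $\|\hat v\|\leqslant\tau+\eta t=t$.

Finally, put $Q=N/((1-\eta)S)^2$. By (4.5), $\beta\leqslant QX$. Using $\|\chi\|^2\leqslant N$ and (4.6), we get

$$\begin{aligned}\beta^2\|\hat v^0+2\mu\chi\|^2&=\beta(2Y-X)+4\beta^2\mu^2\|\chi\|^2\\&\leqslant QX(2Y-X)+Q(Y-X)^2=QY^2.\end{aligned}$$

Here $\sqrt Q\,Y=(1-\eta)\bar\kappa\alpha t\leqslant(1-\eta)\rho t$. Thus $\|\hat d\|\leqslant(1-\eta)\rho t+\beta\eta t\leqslant\rho t$. □

**Proof of Theorem 3.1.** Letting $\beta$ tend to $a$ in the first bound of Theorem 4.1 settles the case $a=0$ and the left inequality in (3.1). The right inequality follows from (2.5) and from Theorem 3.2 with $A=aN$.

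Let $a>0$ and fix $(\alpha,\rho)\in K$. In (4.4), let $\beta\to a$, then $N\to\infty$, then $\eta\to0$. This gives $\liminf NE_N(K)\geqslant\rho/(\alpha a)$. The supremum of the right-hand side over $K$ is $\kappa/a$. When $\kappa<\infty$, Theorem 3.3 gives $\limsup NE_N(K)\leqslant\kappa/a$. □

## 5. Relation to the criteria of Solodov–Svaiter and He–Yang–Yuan

Call a criterion *quadratic* if it has the form

$$K(c,r)=\{(\alpha,\rho):0<\alpha\leqslant\rho,\ \ \rho^2-2c\alpha+c^2\leqslant r^2\},\qquad0\leqslant r<c.$$

In the coordinates $(\alpha,\sqrt{\rho^2-\alpha^2})$, this is a half-disc with center $(c,0)$ and radius $r$. Hence

$$a=c-r,\qquad\kappa=\frac c{\sqrt{c^2-r^2}},\qquad K(c,r)^\xi=K(c+\xi,r).$$

By (2.4), both (1.3) and (1.4) are quadratic with $c=\lambda/(1-\nu)$. Their constants are as follows.

| Criterion | $r/c$ | $a$ | $\kappa$ |
|---|---|---|---|
| (1.3) | $\sqrt\nu$ | $\lambda/(1+\sqrt\nu)$ | $1/\sqrt{1-\nu}$ |
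| (1.4) | $\sqrt{2\nu-\nu^2}$ | $\lambda\bigl(1-\sqrt{2\nu-\nu^2}\bigr)/(1-\nu)$ | $1/(1-\nu)$ |

Theorem 3.1 now gives (1.5). For quadratic criteria there is also a simple lower bound at every $N$. It allows any prescribed sequence of tolerances.

**Theorem 5.1.** *Let $K_k=K(c_k,r_k)$ have constants $a_k,\kappa_k$, and put $A_k=\sum_{j\leqslant k}a_j$. Then*

$$E(K_1,\dots,K_N)\geqslant\min_{k\leqslant N}\Bigl[A_N\bigl(a_k+A_{k-1}/\kappa_k^2\bigr)\Bigr]^{-1/2}.\tag{5.1}$$

*In particular, every quadratic criterion satisfies*

$$E_N(K)\geqslant\frac1{a\sqrt{N\bigl(1+(N-1)/\kappa^2\bigr)}}.\tag{5.2}$$

**Proof.** As in Theorem 4.1, it suffices to prove resistance at the level (5.1). Take $\beta_j=a_j$, so that $W^2=1/A_N$. Given $p$ and $q$, set $w'=q/c_k$ and solve

$$(p+Bw)_j=c_kw_j\quad(j<k),\qquad b^Tw=W.$$

Note that $(p+Bw)_k=a_kw_k$. A solution of the homogeneous system satisfies

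$$0=w^TBw=c_k\sum_{j<k}w_j^2+a_kw_k^2,$$

so this square system is nonsingular.

Put $Z=\|\hat v\|^2-w_k^2$ and $t=(w_k^2+\kappa_k^2Z)^{1/2}\geqslant\|\hat v\|$. Then

$$2c_k\hat v^T\hat d-\|\hat d\|^2=c_k^2Z+(c_k^2-r_k^2)w_k^2=(c_k^2-r_k^2)t^2.$$

Thus $(\hat v^T\hat d/t^2,\|\hat d\|/t)\in K_k$, and (4.2) holds. The Cauchy–Schwarz inequality gives

$$W^2=(b^Tw)^2\leqslant\bigl(a_k+A_{k-1}/\kappa_k^2\bigr)t^2,$$

which is the required lower bound on $t$. □

Together, (3.1) and (5.2) determine $E_N(K)$ within a factor of $21$ for every quadratic criterion and every $N$.

They also show when the method of [6] can be improved. Under (1.4), its guarantee (2.5) is within the factor

$$\sqrt{1+(N-1)(1-\nu)^2}$$

of the best guarantee of any method. It is therefore nearly optimal while $N$ is small compared with $(1-\nu)^{-2}$. Beyond that scale, Theorem 3.2 attains the optimal order.

The constants $a$ and $\kappa$ act at different stages of a run. As a result, almost all of the factor $\kappa$ can be removed by tightening the tolerance in a number of final calls that does not grow with $N$.

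**Theorem 5.2.** *Let $K$ and $K'$ be quadratic criteria with constants $(a,\kappa)$ and $(a',\kappa')$, where $\kappa'\leqslant\kappa$. Let $E_{N,M}$ be the value of $E$ when the first $N-M$ calls use $K$ and the last $M$ use $K'$. For every fixed $M$,*

$$\liminf_{N\to\infty}N\,E_{N,M}\geqslant\frac{\kappa'}a.$$

*For every $\eta\in(0,1/6)$ there is an $M$ such that*

$$E_{N,M}\leqslant\frac{\kappa'}{(1-6\eta)\,a\,(N-M)}\qquad\text{for all }N>M.$$

**Proof.** The lower bound follows from (5.1), since $A_N=aN+O(1)$ and $\kappa_k\geqslant\kappa'$.

For the upper bound, take $H_{N+1}=\eta a'\kappa'^2$. Use the decrement $\eta^2a'$ in the last $M$ calls and $(1-2\eta)a$ before them. Follow the proof of Theorem 3.3 with $\tau=\kappa'\Gamma/(1-4\eta)$ and with $\kappa'$ in (3.6). The argument for the final phase applies with $(a',\kappa')$, provided $M\geqslant8\kappa'^2/\eta^4$.

Only (3.7) needs replacing. Let $\bar\rho=\max_K\rho$. If $H_*\geqslant\bar\rho/\eta$, then $\theta_k\rho_k\leqslant\eta a$ in the first phase. Since $\gamma_k\leqslant\tau\leqslant t_k$, we have there

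$$D_k\leqslant-\eta at_k^2+(\bar\rho+3a)\tau t_k\leqslant\frac{(\bar\rho+3a)^2\tau^2}{4\eta a}.$$

The induction for (3.6) therefore holds if also $H_*\geqslant\kappa'^2(\bar\rho+3a)^2/(2\eta^2a)$. As $H_*\geqslant M\eta^2a'$, all these requirements hold for a sufficiently large $M$ independent of $N$. □

For example, take $\nu=0.9$, the tolerance used in the experiments of [6]. Under (1.3), the optimal residual is asymptotically about $6.16$ times its value for exact subproblems. Under (1.4), the factor is about $199.5$. A sufficiently accurate final phase brings these factors arbitrarily close to $\lambda/a$, which is about $1.95$ and $19.95$, respectively. These figures compare equal numbers of subproblems and do not include the inner work saved by a weaker criterion.

We have not determined $E_N(K)$ exactly for general finite $N$. For criteria with $a>0$ and $\kappa=\infty$, Theorem 3.1 excludes the rate $O(1/N)$ but does not identify the order.
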